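\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wX}{\widetilde{X}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Much of Its Side Information Must\\ Approximate Message Passing Read?}
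\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Side information (SI) reduces the number of noisy linear measurements needed to reconstruct a signal. Approximate message passing with side information (AMP-SI) obtains this reduction by consulting one entry of SI for every entry of the signal. We ask how many of these entries have to be read if the decoder may request them as it runs. For Gaussian matrices and noise, and independent and identically distributed signal and SI pairs, we give an exact single-letter formula for the smallest fraction. It is attained by AMP-SI with an entrywise request rule. No decoder that makes $o(n/\log n)$ matrix--vector products, where $n$ is the signal length, can do with less, whatever its computing power. For Bernoulli-Gaussian signals of sparsity $\epsilon\to0$ with Gaussian SI, the fraction is $\epsilon^{\delta/\delta_{\rm AMP}+o(1)}$ at every measurement rate $\delta$ between the AMP-SI threshold and the threshold $\delta_{\rm AMP}$ without SI. Thus a vanishing part of the SI gives the whole improvement in the threshold, with an exponent that does not depend on the quality of the SI. We also show that, near $\delta_{\rm AMP}$, the Lipschitz constant of the denoiser sets the exchange rate between requested entries and measurements.
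\end{abstract}

\section{Introduction}
Consider the recovery of a signal $\x\in\mathbb{R}^n$ from
\begin{equation}\label{eq:model}
\y=\A\x+\w,
\end{equation}
where $\A\in\mathbb{R}^{m\times n}$ is a Gaussian matrix, $\w$ is noise of variance $\sigma_w^2$, and $m/n\to\delta\in(0,\infty)$. Approximate message passing (AMP)~\cite{DMM} alternates multiplications by $\A$ and $\A^T$ with a scalar denoiser. For sparse signals it has a threshold in $\delta$, below which it stalls at a large error.

\textbf{AMP with Side Information (AMP-SI):} Suppose that each $x_i$ comes with side information (SI) $\widetilde x_i$, the pairs being independent and identically distributed (i.i.d.) copies of $(X,\wX)$. For a precision $s>0$ and an independent $Z\sim\N(0,1)$, put
\[
\eta^\circ_s(a)=\E[X\mid X+s^{-1/2}Z=a],\qquad
\eta_s(a,b)=\E[X\mid X+s^{-1/2}Z=a,\ \wX=b].
\]
Write $\mmse^\circ(s)$ and $\mmse(s)$ for the mean squared errors (MSE) of these two denoisers. AMP-SI~\cite{Baron,Ma} uses $\eta_s(\cdot,\widetilde x_i)$ at index $i$ in place of $\eta_s^\circ$, which can lower the threshold substantially.

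\textbf{State Evolution (SE):} Liu, Rush and Baron~\cite{LRB,LRB2} proved that the input to the denoiser at iteration $t$ behaves like $\x$ in white Gaussian noise of variance $\lambda_t^2$, where
\begin{equation}\label{eq:SEfull}
\lambda_0^2=\sigma_w^2+\E[X^2]/\delta,\qquad \lambda_{t+1}^2=\sigma_w^2+\mmse(\lambda_t^{-2})/\delta .
\end{equation}
We denote the limiting MSE by $D_{\rm SI}=\lim_t\mmse(\lambda_t^{-2})$.

\textbf{SI on Demand:} The only role of $\widetilde x_i$ in AMP-SI is to select the denoiser at index $i$. The algorithm can therefore start without any SI and fetch an entry when its own iterates show that the entry is worth having. This matters if each entry requires a separate probe or a remote lookup. \emph{Given a target MSE $D>D_{\rm SI}$, how many entries of the SI must be read?} The SE \eqref{eq:SEfull} does not answer this, since the requested set depends on $\A$ and $\y$. There is also a question of timing. Late requests are better aimed, but without early ones the iteration may stall.

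\textbf{Related Work:} In~\cite{Baron,Ma,LRB,LRB2} all of the SI is given at the start. The same holds in the optimality theory of Celentano, Montanari and Wu~\cite{CMW} and Montanari and Wu~\cite{MW}. They show that Bayes AMP is the best first-order method with Lipschitz nonlinearities and a fixed number of iterations. Fu et al.~\cite{FJSW} study the optimality of AMP among low-degree polynomials.

The closest adaptive algorithm is that of Cui, Saglietti and Zdeborov\'a~\cite{CSZ}, who let AMP choose which training labels of a perceptron to request. Their bounds use the replica method, and they note that adaptive selection voids the usual guarantees for AMP. Selection schedules for online learning are studied in~\cite{CMM}. Related ideas are the adaptive design of measurements~\cite{JXC,HCN}, the Maxwell decoder that guesses bits when message passing stalls~\cite{MMU}, and costly SI in source coding~\cite{PW}. To our knowledge, the number of entries needed in \eqref{eq:model} has not been determined before.

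Our proof uses Gaussian conditioning~\cite{Bolt,BM}, the reduction of orthogonalized iterates to scalar Gaussian channels~\cite{MW}, and the Lagrangian decoupling of weakly coupled control problems~\cite{Whittle}. Likelihood-ratio lower bounds for matrix--vector algorithms appear in~\cite{SER}.

\textbf{Contribution and Outline:} We determine the smallest fraction of SI that must be read, with an algorithm and a matching strong converse. Unlike~\cite{CMW,MW}, the converse allows adaptively acquired SI, arbitrary measurable processing, and a nearly linear number of iterations. Section~\ref{sec:main} states the result and evaluates it near the AMP threshold and in the two signal models of~\cite{LRB}. Section~\ref{sec:proof} proves the main theorem.

\section{Main Results}\label{sec:main}
\subsection{Main Theorem}
\begin{definition}
A \textbf{\emph{decoder with $T$ products}} knows the model and $\y$, and has private randomness. It may ask for at most $T$ vectors of the form $\A\bv$ or $\A^T\bu$, and at any time it may read an entry $\widetilde x_i$. Each choice, and the output $\widehat\x$, is an arbitrary measurable function of everything seen so far.
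\end{definition}

The answer involves one entry observed at growing precision. Let
\[
Y_s=sX+B_s,\qquad s\ge0,
\]
where $B$ is a standard Brownian motion independent of $(X,\wX)$. Given the path of $Y$ on $[0,s]$, the law of $(X,\wX)$ depends only on $Y_s$.

\begin{definition}
A \textbf{\emph{request time}} is a stopping time $\tau\in[0,\infty]$ of $Y$, possibly using independent randomness. Its error $e_\tau(s)$ is the MSE of the estimate that equals $\eta_s(Y_s/s,\wX)$ if $\tau\le s$ and $\eta^\circ_s(Y_s/s)$ otherwise.
\end{definition}

This estimate is the conditional mean of $X$ given all that has been observed by time $s$, so $e_\tau$ is nonincreasing. By the law of total variance,
\begin{equation}\label{eq:gain}
e_\tau(s)=\mmse^\circ(s)-\E\big[G(s,Y_s)1\{\tau\le s\}\big],\qquad
G(s,y):=\mathrm{Var}\big(\eta_s(y/s,\wX)\mid Y_s=y\big).
\end{equation}
Let $c(s)=\delta(1/s-\sigma_w^2)$, which is the MSE that SE converts into precision $s$. Let $s_D$ solve $c(s_D)=D$, and define
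\begin{equation}\label{eq:pstar}
p^*=\inf\big\{\Pr(\tau\le s_D):\ e_\tau(s)\le c(s)\ \text{ for all } 0<s\le s_D\big\}.
\end{equation}
The precisions $\lambda_t^{-2}$ in \eqref{eq:SEfull} increase to the smallest solution of $\mmse(s)=c(s)$. Hence
\begin{equation}\label{eq:slater}
D>D_{\rm SI}\quad\Longleftrightarrow\quad \inf_{0<s\le s_D}\big(c(s)-\mmse(s)\big)>0 .
\end{equation}

Our algorithm, \emph{on-demand AMP-SI}, is specified by a \emph{rule}, which consists of Lipschitz functions $q_t:\mathbb{R}^{t+1}\to[0,1]$ for $0\le t\le T$. Start from $\x^0=\mathbf 0$ and $\br^0=\y$. At iteration $t$, form $\ba^t=\x^t+\A^T\br^t$ and read each unread $\widetilde x_i$ with probability $q_t(a_i^0,\dots,a_i^t)$. Then, with $s_t=\lambda_t^{-2}$, set
\begin{equation}\label{eq:amp}
x_i^{t+1}=\begin{cases}\eta_{s_t}(a_i^t,\widetilde x_i)&\text{if $\widetilde x_i$ has been read},\\ \eta^\circ_{s_t}(a_i^t)&\text{otherwise},\end{cases}
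\qquad
\br^{t+1}=\y-\A\x^{t+1}+\frac{\lambda_{t+1}^2-\sigma_w^2}{\lambda_t^2}\,\br^t .
\end{equation}
From now on $\lambda_t$ denotes the SE of this algorithm. Put $\hX^0=0$, and let $\hX^{t+1}$ result from applying the same rule and denoisers to $Y_{s_0}/s_0,\dots,Y_{s_t}/s_t$ and $\wX$. Then
\begin{equation}\label{eq:SE}
\lambda_t^2=\sigma_w^2+\E[(X-\hX^t)^2]/\delta .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\A$, $\w$ and $(\x,\widetilde\x)$ be independent, and assume:
\begin{itemize}
\item[\textbf{(A1)}] The entries of $\A$ are i.i.d.\ $\N(0,1/m)$.
\item[\textbf{(A2)}] The entries of $\w$ are i.i.d.\ $\N(0,\sigma_w^2)$, with $\sigma_w>0$.
\item[\textbf{(A3)}] The pairs $(x_i,\widetilde x_i)$ are i.i.d.\ copies of $(X,\wX)$, with $\E[X^2]<\infty$.
\item[\textbf{(A4)}] For each $s>0$, the maps $\eta_s^\circ$ and $\eta_s(\cdot,b)$ are Lipschitz, uniformly in $b$.
\end{itemize}
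Let $D>D_{\rm SI}$, and let $N$ be the number of entries read.
\begin{enumerate}
\item[(a)] If $p>p^*$, there is a rule, not depending on $n$, for which on-demand AMP-SI satisfies
\[\Pr\big(N\le pn,\ \|\x^{T+1}-\x\|^2\le Dn\big)\to1 .\]
\item[(b)] If $p<p^*$, there is $\kappa>0$ such that every sequence of decoders with $o(n/\log n)$ products satisfies
\[\Pr\big(N\le pn,\ \|\widehat\x-\x\|^2\le (D+\kappa)n\big)\to0 .\]
This part does not use \textbf{(A4)}.
\end{enumerate}
\end{theorem}

Part (b) needs some limit on the number of products. With $n$ of them a decoder learns $\A$ and can compute the exact posterior mean, which may be better than AMP. We make no claim about such decoders.

The Lipschitz constant in \textbf{(A4)} usually serves only as a regularity condition. Here it has an operational meaning.

\begin{corollary}\label{cor:rate}
Suppose that at $\delta=\delta_{\rm AMP}$ we have $\mmse^\circ\le c$ on $(0,s_D]$, with equality at a single point $s_*=\lambda_*^{-2}<s_D$. Suppose also that $G_*=\sup_yG(s_*,y)\in(0,\infty)$. Then, as $\delta\uparrow\delta_{\rm AMP}$,
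\[
p^*\sim(\delta_{\rm AMP}-\delta)\,\frac{\lambda_*^2-\sigma_w^2}{G_*}.
\]
If $\wX=X$, then $G_*=\lambda_*^2L_*$, where $L_*$ is the smallest Lipschitz constant of $\eta^\circ_{s_*}$. One requested entry then replaces $L_*/(1-\sigma_w^2/\lambda_*^2)$ measurements.
\end{corollary}

\begin{proof}
By \eqref{eq:gain}, the constraint at $s_*$ gives $G_*\Pr(\tau\le s_*)\ge(\delta_{\rm AMP}-\delta)(\lambda_*^2-\sigma_w^2)$.

For the other direction fix $\kappa>0$. The function $G\ge0$ is continuous, by dominated convergence in Bayes' formula. So there is an interval $J$ such that, for all small $\beta>0$,
\[
\E[G(s,Y_s)\mid Y_{s_*-\beta}\in J]\ge G_*-\kappa\qquad\text{whenever }|s-s_*|\le\beta .
\]
For $\delta$ close to $\delta_{\rm AMP}$, the difference $\mmse^\circ-c$ is positive only on this range of $s$, where it is at most $\Delta=(\delta_{\rm AMP}-\delta)((s_*-\beta)^{-1}-\sigma_w^2)$. Take $\tau=s_*-\beta$ on an independently thinned part of $\{Y_{s_*-\beta}\in J\}$ of probability $\Delta/(G_*-\kappa)$, and $\tau=\infty$ elsewhere. This is feasible. Now let $\beta,\kappa\to0$. Finally, if $\wX=X$, then $G(s,y)=\mathrm{Var}(X\mid Y_s=y)=s^{-1}(\eta_s^\circ)'(y/s)$.
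\end{proof}

\subsection{Examples}
In both examples the SI is $\wX=X+\N(0,\sigma^2)$, as in~\cite{Ma,LRB}. Precisions then add:
\begin{equation}\label{eq:add}
\eta_s(a,b)=\eta^\circ_{s+\sigma^{-2}}\Big(\frac{sa+\sigma^{-2}b}{s+\sigma^{-2}}\Big),\qquad \mmse(s)=\mmse^\circ(s+\sigma^{-2}).
\end{equation}

\subsubsection{Gaussian-Gaussian (GG) Signal and SI}
If $X\sim\N(0,\sigma_x^2)$, the denoisers are linear, $\mmse^\circ(s)=1/(\sigma_x^{-2}+s)$, and $G(s,y)=\mmse^\circ(s)-\mmse(s)$ does not depend on $y$. For $D>D_{\rm SI}$ we get
\begin{equation}\label{eq:GG}
p^*=\frac{(\mmse^\circ(s_D)-D)_+}{\mmse^\circ(s_D)-\mmse(s_D)} .
\end{equation}
The lower bound is the constraint at $s_D$. It is attained by taking $\tau=0$ with this probability and $\tau=\infty$ otherwise, since $s(\sigma_w^2+e_\tau(s)/\delta)$ is then increasing in $s$. So in the GG model it is optimal to read a random subset in advance.

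\subsubsection{Bernoulli-Gaussian (BG) Signal and SI}
Now let $X$ be $\N(0,1)$ with probability $\epsilon$ and zero otherwise. Then
\begin{equation}\label{eq:BGden}
\eta_s^\circ(a)=\frac{sa}{1+s}\Big(1+\frac{1-\epsilon}{\epsilon}\sqrt{1+s}\,\exp\Big\{-\frac{s^2a^2}{2(1+s)}\Big\}\Big)^{-1}.
\end{equation}
This has a bounded derivative, so \textbf{(A4)} holds by \eqref{eq:add}. We study $p^*$ as $\epsilon\to0$. Put $\ell=\log(1/\epsilon)$ and, for fixed $d,\gamma,D_0>0$, let
\begin{equation}\label{eq:scale}
\delta=2d\epsilon\ell,\qquad \sigma^{-2}=2\gamma\ell,\qquad 0<\sigma_w^2=o(1/\ell),\qquad D=D_0\epsilon .
\end{equation}
Define
\[
h(\rho)=\E[Z^21\{\rho Z^2<1\}],\qquad d_\gamma=\max_{\rho>0}\rho\,h(\rho+\gamma),\qquad d_0=\max_{\rho>0}\rho\,h(\rho),
\]
and let $\rho_*$ attain $d_0$. The proof below also shows that $\mmse^\circ(2\rho\ell)/\epsilon\to h(\rho)$; see~\cite{RXZ} for limits of this type. By \eqref{eq:slater}, the thresholds for reaching every fixed $D_0$ are therefore $\delta_{\rm AMP}\sim2d_0\epsilon\ell$ without SI and $\delta_{\rm SI}\sim2d_\gamma\epsilon\ell$ with all of it.

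\begin{theorem}\label{thm:BG}
In the scaling \eqref{eq:scale}, let $d_\gamma<d<d_0$ and $D_0<h(\rho_*)$. Then $D>D_{\rm SI}$ for small $\epsilon$, and
\[
p^*=\epsilon^{\,d/d_0+o(1)}=\epsilon^{\,\delta/\delta_{\rm AMP}+o(1)} .
\]
\end{theorem}

\begin{proof}
Write $s=2\rho\ell$. Then $s_D/(2\ell)\to d/D_0$, and $\rho\,c(s)/\epsilon\to d$ uniformly for bounded $\rho$. Fix $\rho>0$ and condition on $X=x$. For almost every $x$, \eqref{eq:add} and \eqref{eq:BGden} give, in probability,
\begin{equation}\label{eq:steps}
\eta_s^\circ(Y_s/s)\to x\,1\{\rho x^2>1\},\qquad \eta_s(Y_s/s,\wX)\to x\,1\{(\rho+\gamma)x^2>1\}.
\end{equation}

\emph{Upper bound.} Fix $0<b<d/d_0$. Put $d'=\max\{bd_0,d_\gamma\}$ and fix $0<\Delta<d-d'$. Consider the finitely many precisions $s=2\rho\ell$ with $\rho\in\{\Delta,2\Delta,\dots\}$ and $\rho\le d/D_0+1$. Let $\tau$ be the first of them at which $Y_s^2\ge2b\ell s$, or $\infty$ if there is none. The Gaussian tail bound gives $\Pr(\tau<\infty)\le\epsilon+O(\epsilon^b)$.

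At such a precision, $\Pr(\tau\le s\mid X=x)\to1\{\rho x^2>b\}$ for almost every $x$. Since $b<1$, \eqref{eq:steps} shows that the estimate $\hX$ tends to $x$ if $\rho x^2>b$ and $(\rho+\gamma)x^2>1$, and to $0$ otherwise. As $\hX$ is a conditional mean,
\[
e_\tau(s)=\E[X(X-\hX)]=\epsilon\,\E[X(X-\hX)\mid X\ne0].
\]
Given $X\neq0$, the estimate is bounded in $L^4$, because $|\eta_s^\circ(a)|\le|a|$. Hence
\[
e_\tau(s)/\epsilon\to\max\{h(\rho/b),\,h(\rho+\gamma)\}\le d'/\rho .
\]
Since $e_\tau\le\epsilon$ is nonincreasing, $\rho\,e_\tau(s)/\epsilon\le d'+\Delta+o(1)$ uniformly on $(0,s_D]$. So $\tau$ is strictly feasible for small $\epsilon$. This gives $p^*=O(\epsilon^b)$, and also \eqref{eq:slater}, because $\mmse\le e_\tau$.

\emph{Lower bound.} Take $b\in(d/d_0,1)$ so close to $d/d_0$ that $\rho:=b\rho_*<d/D_0$. This is possible because $D_0<h(\rho_*)=d_0/\rho_*$. Suppose that, along a sequence $\epsilon\to0$, there are feasible $\tau$ with $\Pr(\tau\le s_D)\le\epsilon^b$. Then $\Pr(\tau\le s\mid X=0)\le2\epsilon^b$ at $s=2\rho\ell$.

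The likelihood ratio of the path on $[0,s]$ under $X=x$ to that under $X=0$ is $\exp\{xY_s-sx^2/2\}$. Under $X=x$ it equals $\epsilon^{-\rho x^2+o_P(1)}$. Thus $\Pr(\tau\le s\mid X=x)\to0$ whenever $\rho x^2<b$, and for these $x$ the estimate tends to $0$ by \eqref{eq:steps}. Fatou's lemma gives $\liminf e_\tau(s)/\epsilon\ge h(\rho_*)$. Feasibility now requires $bd_0=\rho\,h(\rho_*)\le d$, a contradiction.
\end{proof}

The request time in the proof has a simple form: read an entry once its observation exceeds $\sqrt{2b\log(1/\epsilon)}$ noise standard deviations, with $b$ just below $\delta/\delta_{\rm AMP}$. In contrast, reading a random fraction $p$ in advance gives $e_\tau\ge(1-p)\,\mmse^\circ$. For $D_0<d/\rho_*$ this forces $p\ge1-\delta/\delta_{\rm AMP}-o(1)$.

\subsection{Numerical Examples}
These values are evaluations of the formulas, not simulations. In the GG setting of~\cite{LRB}, with $\delta=0.3$, $\sigma_x=1$, $\sigma_w=0.1$ and $\sigma=0.2$, we have $D_{\rm SI}\approx0.028$. By \eqref{eq:GG}, even the target $D=0.1$ requires about $70\%$ of the SI.

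In the BG model, $d_0\approx0.214$, $h(\rho_*)\approx0.40$ and $d_1\approx0.093$. SI with $\gamma=1$ therefore allows the number of measurements to be halved. With $k=\epsilon n$ nonzero entries, this takes $\sqrt{kn}$ requests, up to a factor $\epsilon^{o(1)}$. Better SI does not reduce that number.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Step 1 discretizes \eqref{eq:pstar}. Step 2 replaces the matrix by $n$ independent copies of the process $Y$, for an arbitrary decoder. Steps 3 and 4 prove parts (a) and (b).

\subsection{Step 1}
\begin{lemma}\label{lem:rule}
If $p>p^*$, there is a rule with $s_0<\dots<s_T$ and $\E[(X-\hX^{T+1})^2]<D$ that reads $\wX$ with probability less than $p$.
\end{lemma}

\begin{proof}
Take a nearly optimal $\tau$ in \eqref{eq:pstar}, with values above $s_D$ replaced by $\infty$, and reset it to $0$ with a small probability. By \eqref{eq:slater} we obtain $\Pr(\tau<\infty)<p$ and $e_\tau\le c-2\kappa$ on $(0,s_D]$, for some $\kappa>0$.

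Fix a small $\beta>0$. Suppose that $q_0,\dots,q_{t-1}$ have been chosen, and with them $s_0<\dots<s_t$. Put $F_t=\Pr(\tau>s_t\mid Y_{s_0},\dots,Y_{s_t})$ and $F_{-1}=1$. The Markov property of $Y$ gives $F_t\le F_{t-1}$. Choose a Lipschitz $q_t$ within $\beta2^{-t}$ of $1-F_t/F_{t-1}$ in $L^1$, where $0/0=0$. The conditional probability $\prod_{j\le t}(1-q_j)$ that the rule has not yet read $\wX$ is then within $2\beta$ of $F_t$ in $L^1$.

The variables $G(s,Y_s)\le\E[X^2\mid Y_s]$ are uniformly integrable. So for $\beta$ small, independently of $t$, \eqref{eq:gain} gives $\E[(X-\hX^{t+1})^2]\le e_\tau(s_t)+\kappa$, and the probability of reading stays below $p$. If $s_t<s_D$, it follows that $\lambda_{t+1}^2\le\lambda_t^2-\kappa/\delta$. Hence there is a first $T$ with $s_T\ge s_D$. There the error is at most $e_\tau(s_D)+\kappa<D$.
\end{proof}

For the converse we need bounded losses. For a law $\pi$ on $\mathbb{R}$, call $\inf_a\int\min\{(x-a)^2,M\}\,\pi(dx)$ its \emph{$M$-risk}. Let $e_\tau^M(s)$ be the expected $M$-risk of the posterior of $X$ at time $s$ under $\tau$.

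\begin{lemma}\label{lem:dual}
If $p<p^*$, there are $p'>p$, $M<\infty$, a grid $t_k=ks_D/K$ and numbers $\mu_k\ge0$, $1\le k\le K$, such that every request time with values in $\{t_1,\dots,t_K,\infty\}$ satisfies
\begin{equation}\label{eq:dual}
\Pr(\tau<\infty)+\sum_k\mu_ke^M_\tau(t_k)\ \ge\ p'+\sum_k\mu_kc(t_k).
\end{equation}
\end{lemma}

\begin{proof}
Let $p_K$ be the infimum of $\Pr(\tau<\infty)$ over such $\tau$ with $e_\tau(t_k)\le c(t_k)$ for all $k$. The function $e_\tau\le\E[X^2]$ is nonincreasing, and $\min\{c,\E[X^2]\}$ is uniformly continuous on $(0,s_D]$. So these constraints imply $e_\tau\le c+o(1)$ there, uniformly in $\tau$, as $K\to\infty$. By \eqref{eq:slater}, resetting $\tau$ to $0$ with probability $o(1)$ makes it feasible in \eqref{eq:pstar}. Thus $p^*\le p_K+o(1)$, and we fix $K$ with $p_K>p$.

The vectors $(\Pr(\tau<\infty),e_\tau(t_1),\dots,e_\tau(t_K))$ form a convex set, by randomization, and $\tau=t_1$ is strictly feasible. Lagrange duality gives $\mu_k\geq0$ for which \eqref{eq:dual} holds with $e_\tau$ and $p_K$ in place of $e_\tau^M$ and $p'$.

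The $M$-risk increases to the variance as $M\to\infty$. The posterior at time $t_k$ is the law of $X$ given either $Y_{t_k}$ or $(Y_{t_k},\wX)$. So $e_\tau(t_k)-e_\tau^M(t_k)$ is at most the sum of its values for $\tau=\infty$ and $\tau=0$, and this sum tends to $0$. Take $M$ large.
\end{proof}

\subsection{Step 2}
Fix a decoder. By adding unused products and orthogonalizing, we may assume that it asks for
\[
\A^T\bu_0,\ \A\bv_1,\ \A^T\bu_1,\ \dots,\ \A\bv_T,\ \A^T\bu_T
\]
in this order, where $(\bu_t)$ and $(\bv_t)$ are orthonormal and $T=o(n/\log n)$. A vector that lies in the span of its predecessors is replaced by any new orthogonal unit vector. Let $\Pi_t$ project onto the orthogonal complement of $\bu_0,\dots,\bu_{t-1}$, and $\Gamma_t$ onto that of $\bv_1,\dots,\bv_t$.

A \emph{list} is a tuple $\Xi=(\theta_0,\xi_1,\dots,\xi_T)$ such that $\theta_t:=\theta_0-\sum_{j\le t}\xi_j^2/m\ge\sigma_w^2$ for all $t$. Given a list, put $\bar\x_t=\sum_{j\le t}\xi_j\bv_j$ and $\R_0=\y/\theta_0$. Define $\bz_t$, $\R_t$, $\alpha_t$ and $\bg_t$ by
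\begin{align}
\sqrt m\,\Pi_t\A\bv_t&=\frac{\xi_t}{\sqrt m}\Pi_t\R_{t-1}+\sqrt{\frac{\theta_t}{\theta_{t-1}}}\,\bz_t,
&\R_t&=\R_{t-1}-\frac{\xi_t\,\bz_t}{\sqrt{m\theta_{t-1}\theta_t}},\label{eq:z}\\
\bg_t&=\sqrt m\,\Gamma_t\A^T\bu_t+\alpha_t\bar\x_t+(\I-\Gamma_t)\boldsymbol\zeta_t,
&\alpha_t&=\ip{\bu_t}{\R_t}/\sqrt m,\label{eq:g}
\end{align}
where the $\boldsymbol\zeta_t\sim\N(0,\I_n)$ are independent of everything else. Let $S_t=\sum_{j\le t}\alpha_j^2$. Since $\bz_t$ lies in the range of $\Pi_t$, induction on $t$ gives
\begin{equation}\label{eq:inv}
\Pi_t(\y-\A\bar\x_t)=\theta_t\Pi_t\R_t,\qquad
(\I-\Pi_{t+1})\R_t=\sqrt m\sum_{j\le t}\alpha_j\bu_j,\qquad
S_t\le\|\R_t\|^2/m .
\end{equation}

The \emph{record} consists of the private randomness, $\y$, the vectors $\bz_t$ and $\bg_t$, and the entries read. It determines every answer given to the decoder, because $(\I-\Pi_t)\A\bv_t$ and $(\I-\Gamma_t)\A^T\bu_t$ follow from earlier answers. We can therefore run the decoder on a simulated record. Let $Q_\Xi$ be the law under which $(\x,\widetilde\x)$ and the private randomness are as before and, given these and the past,
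\begin{equation}\label{eq:Q}
\y\sim\N(0,\theta_0\I_m),\qquad \bz_t\sim\N(0,\Pi_t),\qquad \bg_t\sim\N(\alpha_t\x,\I_n).
\end{equation}

Let $\Y(s)=s\x+\mathbf B(s)$, where $\mathbf B$ is an independent standard Brownian motion in $\mathbb{R}^n$. Since $\alpha_t$ is known before $\bg_t$ is drawn, we may realize $Q_\Xi$ so that
\begin{equation}\label{eq:embed}
\alpha_t\bg_t=\Y(S_t)-\Y(S_{t-1}),\qquad S_{-1}=0,
\end{equation}
using fresh noise for $\bg_t$ if $\alpha_t=0$. Under $Q_\Xi$ the decoder thus learns about $(\x,\widetilde\x)$ only from $\Y$ and from the entries it reads.

In the real experiment, define the \emph{true list} $\Xi^*$ by rounding to multiples of $n^{-10}$: round $\|\x\|^2/m$ up to get $\theta_0-\sigma_w^2$, and round $\ip{\bv_t}{\x}$ toward zero to get $\xi_t$. When $\|\x\|^2=O(n)$, the true list satisfies
\begin{equation}\label{eq:theta}
\theta_t=\theta_t^*+O(n^{-10})=\sigma_w^2+\|\x-\bar\x_t\|^2/m+o(1),\qquad \theta_t^*:=\sigma_w^2+\|\Gamma_t\x\|^2/m .
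\end{equation}
In the real experiment we always use the true list. We attach $\mathbf B$ to that experiment by drawing it from its conditional law under $Q_{\Xi^*}$, given $(\x,\widetilde\x)$ and the record. Then \eqref{eq:embed} still holds.

\begin{lemma}\label{lem:transfer}
Let $\mathcal E_\Xi$ be events determined by $(\x,\widetilde\x)$, the record and $\mathbf B$. Suppose that $\sup_\Xi Q_\Xi(\mathcal E_\Xi)\le e^{-\beta n}$ for some $\beta>0$ and all large $n$. Then $\Pr(\mathcal E_{\Xi^*})\to0$ in the real experiment. Moreover, in probability,
\begin{equation}\label{eq:R}
\max_{j\le t\le T}\big|\ip{\R_j}{\R_t}/m-1/\theta_j\big|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal A_\Xi$ be the event that $\Xi$ is the true list and that $\x$, $\y$ and all $\sqrt m\A\bv_t$, $\bz_t$, $\bg_t$ have norm at most $C\sqrt n$. It is determined by $\x$ and the record. The operator norm of $\A$ is bounded with probability tending to one. So by \eqref{eq:z}--\eqref{eq:inv}, for large $C$, some $\mathcal A_\Xi$ occurs with probability tending to one. At most $n^{O(T+1)}=e^{o(n)}$ lists are involved. For the first claim it therefore suffices to show that, for each fixed $\Xi$, the real law has density at most $e^{O(T+1)}$ with respect to $Q_\Xi$ on $\mathcal A_\Xi$.

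Condition on $(\x,\widetilde\x)$ and the private randomness. Reading an entry is then deterministic, and $\y\sim\N(0,\theta_0^*\I_m)$. Each answer is a linear function of the Gaussian pair $(\A,\w)$, chosen on the basis of earlier answers. Let $\Pi$, $\Gamma$ and $\theta^*$ be the current projections and the current value of $\theta_t^*$. Given the past, $(\Pi\A\Gamma,\Pi\w)$ has its original Gaussian law conditioned on
\[
\Pi\A\Gamma\x+\Pi\w=\mathbf f,\qquad \mathbf f:=\Pi\big(\y-\A(\I-\Gamma)\x\big).
\]
Gaussian regression, row by row, shows that the next answer has the conditional law
\begin{align*}
\sqrt m\,\Pi\A\bv&\sim\N\Big(\frac{\ip{\bv}{\x}}{\sqrt m\,\theta^*}\,\mathbf f,\ \Big(1-\frac{\ip{\bv}{\x}^2}{m\theta^*}\Big)\Pi\Big),\quad\text{or}\\
\bg_t&\sim\N\Big(\frac{\ip{\bu_t}{\mathbf f}}{\sqrt m\,\theta^*}\,\Gamma\x+\alpha_t\bar\x_t,\ \ \I-\frac{\Gamma\x\x^T\Gamma}{m\theta^*}\Big).
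\end{align*}

Suppose first that the true list involved no rounding. Then $\bar\x_t=(\I-\Gamma_t)\x$, and $\mathbf f=\theta^*\Pi\R$ by \eqref{eq:inv}, with $\R$ the current value of $\R_t$. The laws of $\y$ and $\bz_t$ would be exactly those in \eqref{eq:Q}, and $\bg_t$ would have mean $\alpha_t\x$. The covariance of $\bg_t$ differs from $\I$ in one eigenvalue, which equals $\sigma_w^2/\theta^*\le1$. Its density ratio would thus be at most $\sqrt{\theta^*}/\sigma_w=O(1)$ everywhere.

On $\mathcal A_\Xi$, rounding moves each mean and variance by $O(n^{-9})$. The variances are bounded below, and the means and observed vectors have norm $O(n)$. So rounding changes each log-density by $o(1)$. Multiplying the $2T+2$ ratios proves the first claim.

For \eqref{eq:R}, work under $Q_\Xi$ and write $\bz_t=\Pi_t\bz_t'$ with $\bz_t'$ i.i.d.\ $\N(0,\I_m)$. Define $\R_t'$ like $\R_t$, with $\bz'_t$ in place of $\bz_t$. Since $\xi_t^2/(m\theta_{t-1}\theta_t)=1/\theta_t-1/\theta_{t-1}$, the coordinates of $\R_t'$ are independent Brownian motions sampled at the times $1/\theta_t\le\sigma_w^{-2}$. The variables $\ip{\bu_j}{\bz'_t}$, $j<t$, are i.i.d.\ $\N(0,1)$. Hence $\R_t-\R'_t$ is a combination of $\bu_0,\dots,\bu_{t-1}$ whose coefficients are independent centered Gaussians of variance at most $\sigma_w^{-2}$. As $T=o(n)$, chi-square tail bounds show that any fixed deviation in \eqref{eq:R} has exponentially small probability, uniformly in $\Xi$. Now apply the first claim.
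\end{proof}

\subsection{Step 3}
We prove part (a). Apply Step 2 to the algorithm \eqref{eq:amp} with the rule of Lemma~\ref{lem:rule}, implemented by comparing $q_t$ with i.i.d.\ uniform variables $\omega_{i,t}$. Write $\approx$ when two vectors differ by $o_P(\sqrt n)$ in norm. Let $\widehat\x^{t}$ be the vector whose $i$th entry is $\hX^t$ computed from $(\widetilde x_i,\omega_i,Y_i)$.

We first note a law of large numbers for the real experiment. Let $\phi$ be a function of $(x_i,\widetilde x_i,\omega_i,B_i(s_0),\dots,B_i(s_T))$ with $|\phi|\le\psi(x_i,\widetilde x_i)+C\sum_jB_i(s_j)^2$, where $\psi$ is integrable. Then the average of $\phi$ over $i$ converges in probability to its mean in the scalar model. For bounded $\phi$, this follows from Hoeffding's inequality and Lemma~\ref{lem:transfer}. In general, truncate $\phi$. The tail of $\psi$ is controlled by the ordinary law of large numbers, and that of the Gaussian term by Chernoff's bound and Lemma~\ref{lem:transfer}.

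By \textbf{(A4)}, $|\eta_s(Y_s/s,\wX)-\eta_s(X,\wX)|\le C|B_s|$ for fixed $s$, and likewise for $\eta^\circ_s$. So this law applies to all inner products among $\x$, $\Y(s_j)$ and $\widehat\x^j$. Also, $S_t\to s_t$ implies $\Y(S_t)\approx\Y(s_t)$. To see this, apply Chernoff's bound and Lemma~\ref{lem:transfer} to $\sum_i\sup_{|s-s_t|\le\kappa}(B_i(s)-B_i(s_t))^2$ and let $\kappa\to0$.

We show by induction on $t\le T$ that
\begin{equation}\label{eq:ind}
\bar\x_t\approx\x^t,\quad \theta_t\to\lambda_t^2,\quad s_t\br^t\approx\R_t,\quad S_t\to s_t,\quad s_t\ba^t\approx\Y(s_t),\quad \x^{t+1}\approx\widehat\x^{t+1}.
\end{equation}
We use throughout that $X-\hX^t$ is orthogonal to $\hX^j$ for $j\le t$ and to $Y_{s_j}$ for $j<t$. For $t=0$ the first three claims are immediate.

\emph{The first two claims.} The increments $\hX^j-\hX^{j-1}$ are orthogonal, with second moments $\delta(\lambda_{j-1}^2-\lambda_j^2)>0$. So the normalized Gram matrix of $\x^1,\dots,\x^t$ has an invertible limit, and $\x-\x^t$ is asymptotically orthogonal to their span. This gives $\bar\x_t\approx\x^t$. Then \eqref{eq:theta} and \eqref{eq:SE} give $\theta_t\to\lambda_t^2$.

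\emph{The residual.} Let $j<t$ and $s_{-1}=0$. By \eqref{eq:inv}, $\ip{\bu_j}{\y-\A\bar\x_j}=\sqrt m\,\alpha_j\theta_j$. In the scalar model,
\[
\E[(Y_{s_j}-Y_{s_{j-1}})(\hX^t-\hX^j)]=\E[(Y_{s_j}-Y_{s_{j-1}})(X-\hX^j)]=(s_j-s_{j-1})\,\delta(\lambda_j^2-\sigma_w^2).
\]
Since $\alpha_j^2\to s_j-s_{j-1}>0$, \eqref{eq:g} and \eqref{eq:embed} yield
\[
\ip{\bu_j}{\A(\bar\x_t-\bar\x_j)}=\ip{\bg_j}{\bar\x_t-\bar\x_j}/\sqrt m=\sqrt m\,\big(\alpha_j(\lambda_j^2-\sigma_w^2)+o_P(1)\big).
\]
Subtracting gives $\ip{\bu_j}{\y-\A\bar\x_t}=\sqrt m(\alpha_j\sigma_w^2+o_P(1))$. Moreover $\Pi_t\R_{t-1}\approx s_{t-1}\Pi_t\br^{t-1}=0$. Together with \eqref{eq:inv}, this shows that
\begin{equation}\label{eq:res}
\y-\A\x^t\approx\sigma_w^2\R_{t-1}+\lambda_t^2(\R_t-\R_{t-1}).
\end{equation}
The correction term in \eqref{eq:amp} is $\approx(\lambda_t^2-\sigma_w^2)\R_{t-1}$, so $\br^t\approx\lambda_t^2\R_t$. Since $\Pi_{t+1}\br^t=0$, \eqref{eq:inv} gives $\R_t\approx\sqrt m\sum_{j\le t}\alpha_j\bu_j$. Hence $S_t\to s_t$ by \eqref{eq:R}.

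\emph{The denoiser input.} We need $\A^T\R_t\approx\Y(s_t)-s_t\x^t$. After applying $\Gamma_t$, both sides are $\approx\sum_{j\le t}\alpha_j\Gamma_t\bg_j$. It remains to compare their inner products with $\x^k$ for $1\le k\le t$. By \eqref{eq:res}, \eqref{eq:R} and $\y=\theta_0\R_0$,
\[
\ip{\A\x^k}{\R_t}/n\to\delta\big(1-\sigma_w^2s_{k-1}-\lambda_k^2(s_k-s_{k-1})\big)=\delta s_{k-1}(\lambda_k^2-\sigma_w^2).
\]
The other side has the same limit:
\[
\E[\hX^k(Y_{s_t}-s_t\hX^t)]=\E[\hX^kB_{s_{k-1}}]=\E[(\hX^k-X)(Y_{s_{k-1}}-s_{k-1}X)]=s_{k-1}\E[(X-\hX^k)^2].
\]

\emph{The new estimate.} The $q_j$ are Lipschitz, and at most a fraction $2\kappa+o_P(1)$ of the $\omega_{i,j}$ lie within $\kappa$ of the value of $q_j$ computed from $Y_i$. So the requests made from $\ba^0,\dots,\ba^t$ and those made from $\Y$ differ at $o_P(n)$ indices. These indices contribute $o_P(n)$ to the sum of $(\eta_{s_t}-\eta^\circ_{s_t})^2$ evaluated at $(Y_i(s_t)/s_t,\widetilde x_i)$, by the law of large numbers applied to the tails of that function. With \textbf{(A4)}, this gives $\x^{t+1}\approx\widehat\x^{t+1}$.

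This proves \eqref{eq:ind}. Thus $N/n$ and $\|\x^{T+1}-\x\|^2/n$ converge to their scalar values, which are below $p$ and $D$. Part (a) follows.

\subsection{Step 4}
We prove part (b). Take the constants of Lemma~\ref{lem:dual}, fix a list $\Xi$ and a small $\kappa>0$, and work under $Q_\Xi$. Reveal at the outset all randomness other than $(\x,\widetilde\x,\mathbf B)$. Then proceed in phases $k=1,\dots,K$. In phase $k$, first reveal the paths $Y_i$ up to time $t_k$, one index at a time. Next, run the decoder until it halts or asks for a product $\A^T\bu_t$ with $S_t>t_k$. In the latter case, pause it before answering.

By \eqref{eq:embed}, the only new information exposed while the decoder runs is the entries it reads. So at every moment the triples $(x_i,\widetilde x_i,B_i)$ are conditionally independent, each with the scalar law given its own revealed data. Let $E_k$ be the average $M$-risk of the posteriors of the $x_i$ at the end of phase $k$. Let $N'\le N$ be the number of entries read in the $K$ phases.

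Charge index $i$ one unit if it is read, and $\mu_k$ times its $M$-risk at the end of phase $k$. The total charge is $N'+n\sum_k\mu_kE_k$. Let $W_i$ be the charge to $i$ so far, plus the least expected further charge that a controller of this index alone could achieve from its current state. This is defined by backward induction over the phases. Initially $W_i$ is the minimum of the left side of \eqref{eq:dual}, and finally it is the charge to $i$.

A decision to read $i$, or to end a phase without reading it, cannot decrease $W_i$. Revealing a piece of $Y_i$ or the value $\widetilde x_i$ changes only $W_i$. The change is conditionally centered and at most $1+M\sum_k\mu_k$ in size. There are at most $(K+1)n$ such revelations. By Azuma's inequality, except with exponentially small probability,
\begin{equation}\label{eq:azuma}
N'/n+\sum_k\mu_kE_k\ \ge\ p'+\sum_k\mu_kc(t_k)-\kappa .
\end{equation}

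Let $\x^{(k)}$ be the output if the decoder has halted by the end of phase $k$, and $\bar\x_t$ if it is paused at $\A^T\bu_t$. Since $\Xi$ is fixed, $\x^{(k)}$ is determined by what has been revealed. Apply Hoeffding's inequality to the conditionally independent variables $\min\{(x_i-x_i^{(k)})^2,M\}$. Except with exponentially small probability,
\begin{equation}\label{eq:hoeff}
E_k\le\|\x-\x^{(k)}\|^2/n+\kappa,\qquad 1\le k\le K .
\end{equation}

Both exponential bounds are uniform in $\Xi$. By Lemma~\ref{lem:transfer}, \eqref{eq:azuma} and \eqref{eq:hoeff} hold in the real experiment with probability tending to one. Suppose there that $\|\widehat\x-\x\|^2\le(D+\kappa)n$. If the decoder has halted by the end of phase $k$, then $E_k\le D+2\kappa\le c(t_k)+2\kappa$. If it is paused at $\A^T\bu_t$, then \eqref{eq:inv}, \eqref{eq:R} and \eqref{eq:theta} give
\[
t_k<S_t\le\frac{\|\R_t\|^2}{m}=\frac1{\sigma_w^2+\|\x-\bar\x_t\|^2/m}+o_P(1).
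\]
So $\|\x-\bar\x_t\|^2/n\le c(t_k)+o_P(1)$, and again $E_k\le c(t_k)+2\kappa$ outside an event of vanishing probability. Substituting in \eqref{eq:azuma} gives
\[
N/n\ \ge\ p'-\kappa\Big(1+2\sum_k\mu_k\Big).
\]
This exceeds $p$ for a small $\kappa$ that does not depend on the decoder, which proves part (b). \hfill$\square$

\end{document}
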